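# A Second-Moment Proof of the Oracle Property in the Two-Layer Heterogeneity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that, in the two-layer heterogeneity model, the oracle estimator is a strict local minimizer of the confidence distribution (CD) fusion criterion with high probability. The design is fixed, and the variance components are known and positive. The penalty has slope $\lambda$ at zero and is constant beyond $a\lambda$. Both $\lambda$ and the excess of the subgroup separation over $a\lambda$ must dominate the error of the oracle estimator. The proof consists of one exact expansion and one comparison of variances. It gives a finite-sample bound that needs only second moments and a full-rank oracle design. The original statement prints no upper bound on $\lambda$, and we show that one is necessary.

## Introduction

Data collected from many units may share some effects across all units and others only within unknown subgroups.

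**Example 1 (A network of clinics).** Each clinic fits a regression and reports the estimate with its covariance matrix. The clinics are of a few unknown types, and each departs at random from the treatment effect of its type. We would like to combine the reports as accurately as if the types were known.

Cheng (2016), in joint work with G. Cheng and cited below as [CC], proposed a CD fusion estimator for such data. A later version of the work is Cheng, Qiao and Cheng (2020). The main result of [CC], its Theorem 2.3, is an *oracle property*: with probability tending to one, the estimator that knows the subgroups is a local minimizer of the criterion.

- **The existing argument.** [CC] is a set of slides without proofs. Its strategy is to reduce to a generalized least squares (GLS) version of Ma and Huang (2017).
  - Their proof compares a candidate with its subgroup average, and then the average with the oracle estimator. It needs a Taylor expansion of the penalty and a gradient bound that is uniform over units and over a neighbourhood. That bound uses sub-Gaussian tails and bounded covariates.
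  - The same two-stage scheme appears in Ke *et al.* (2015), Ma *et al.* (2016) and Yoshida *et al.* (2026).
- **The argument given here.** We expand the criterion once, exactly, at the oracle estimator.
  - Two scalars then suffice to certify local minimality: the squared error $T$ of the oracle subgroup effects, and a weighted sum $R$ of squared unit scores.
  - The random effect caps the information in each unit. This makes the scores small and prevents the oracle error from being small, so that $\mathsf E R\le\sigma_u^{-4}\,\mathsf E T$. Markov's inequality finishes the proof.
- **Borrowed ideas.**
  - Writing centred scores through pairwise differences is part of Ma and Huang's proof. It is also the dual certificate of convex clustering (Panahi *et al.*, 2017; Sun *et al.*, 2021).
  - Checking the score at the oracle estimator itself, and treating the residual as a projection, are standard in sparse regression (Kim *et al.*, 2008, who use moment conditions; Fan *et al.*, 2014). Shin and Park (2026) use a single expansion in that setting.
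  - I have not seen the comparison of $\mathsf E R$ with $\mathsf E T$ elsewhere. It is the step that removes the tail and covariate bounds.

Two points in the statement of [CC] need attention.

1. Its regularity conditions are not listed. Theorem 2.1 below assumes only the model and a condition on the penalty. Theorem 2.2 deduces the asymptotic statement from the GLS form of Ma and Huang's eigenvalue condition. For noise with bounded kurtosis, it also does so for *any* valid oracle error bound $\phi_N$.
2. Its printed hypotheses are $\Delta_N\gg a\phi_N$ and $\lambda\gg\phi_N$, where $\Delta_N$ is the subgroup separation. They allow $a\lambda>\Delta_N$, where the conclusion can fail. We prove the conclusion whenever $\lambda\gg\phi_N$ and $a\lambda\le\Delta_N-2\phi_N$. For MCP and SCAD we disprove it whenever $\Delta_N\ge2\phi_N$ and $a\lambda\ge\Delta_N+2\phi_N$.

**Outline.** Section 1 describes the model, Section 2 contains the results and proofs, and Section 3 discusses their scope.

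## 1 The Model

### Practical Model Formulation

- **Unit level.** Unit $i$ has $n_i$ observations, with
$$y_i=x_i\beta_0+z_i\theta_{i,0}+z_iu_i+\epsilon_i,\qquad i=1,\dots,M.$$
  - The matrices $x_i$ ($n_i\times p$) and $z_i$ ($n_i\times q$) are fixed, and $N=\sum_i n_i$.
  - All the $u_i$ and $\epsilon_i$ are centred and mutually uncorrelated, with covariances $\sigma_u^2I$ and $\sigma_\epsilon^2I$. The constants $\sigma_u,\sigma_\epsilon>0$ are known, as in [CC].
  - Put $W_i=(\sigma_\epsilon^2I+\sigma_u^2z_iz_i^\top)^{-1}$.
- **Full-data level.** Stack the units, with $Z=\operatorname{bdiag}(z_i)$ and $W=\operatorname{bdiag}(W_i)$:
$$Y=X\beta_0+Z\Theta_0+e,\qquad e=ZU+\mathcal E,\qquad \mathsf{Cov}(e)=W^{-1}.$$

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_W^2=v^\top Wv$, and $a_N\gg b_N$ for $b_N/a_N\to0$.

### Oracular Model Representation

- The units form $S\ge2$ subgroups $G_1,\dots,G_S$, and $\theta_{i,0}=\alpha_{s,0}$ for $i\in G_s$.
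  - Thus $\Theta_0=A\alpha_0$, where block $(i,s)$ of $A$ is $I_q$ if $i\in G_s$ and zero otherwise.
  - Put $M_s=|G_s|$, $\ g_{\min}=\min_s\sum_{i\in G_s}n_i$ and $\Delta_N=\min_{s\ne t}\|\alpha_{s,0}-\alpha_{t,0}\|$.
- Let $F=(X,ZA)$ and $H=F^\top WF$. We assume that $F$ has full column rank, so that the oracle estimator is defined:
$$\begin{pmatrix}\widehat\beta_{\rm OR}\\ \widehat\alpha_{\rm OR}\end{pmatrix}=H^{-1}F^\top WY,\qquad \widehat\Theta_{\rm OR}=A\widehat\alpha_{\rm OR}.$$
- The vector on the left has error $H^{-1}F^\top We$, with mean zero and covariance $H^{-1}$. Put
$$T=\|\widehat\alpha_{\rm OR}-\alpha_0\|^2,\qquad \psi_N^2=\mathsf E\,T.$$
Then $\psi_N^2$ is the trace of the $\alpha$-block of $H^{-1}$.

### The CD Fusion Criterion

Let $D_i=(x_i,z_i)$ and $\eta_i=(\beta^\top,\theta_i^\top)^\top$. The unit GLS estimate $\widehat\eta_i$ solves $D_i^\top W_i(y_i-D_i\widehat\eta_i)=0$. Combining the unit confidence distributions as in Liu *et al.* (2015) and adding a fusion penalty gives criterion (10) of [CC]:
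$$Q_N^{\rm CD}(\beta,\Theta)=\frac12\sum_{i=1}^M\|D_i(\widehat\eta_i-\eta_i)\|_{W_i}^2+\sum_{i<j}p_\gamma(\|\theta_i-\theta_j\|;\lambda).$$

We abbreviate $p_\gamma(t;\lambda)$ to $p_\gamma(t)$ and assume the following, for a constant $a>0$.

**(P)** $\ p_\gamma(0)=0$, $\ p_\gamma(t)/t\to\lambda>0$ as $t\downarrow0$, and $p_\gamma$ is constant on $[a\lambda,\infty)$.

This is weaker than the penalty condition of Ma and Huang (2017). MCP (Zhang, 2010) and SCAD (Fan and Li, 2001) satisfy it with $a=\gamma$.

## 2 Theoretical Properties

### An Intermediate Criterion

The unit normal equations and Pythagoras' theorem give
$$\|y_i-D_i\eta_i\|_{W_i}^2=\|y_i-D_i\widehat\eta_i\|_{W_i}^2+\|D_i(\widehat\eta_i-\eta_i)\|_{W_i}^2.$$
Summing over $i$ shows that $Q_N^{\rm CD}$ differs from
$$Q_N(\beta,\Theta)=\frac12\|Y-X\beta-Z\Theta\|_W^2+\sum_{i<j}p_\gamma(\|\theta_i-\theta_j\|)$$
by a quantity free of $(\beta,\Theta)$. This is the equivalence stated in [CC], and it lets us work with $Q_N$.

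### Oracle Properties

**Theorem 2.1 (Finite-sample oracle property).** *In the model of Section 1, assume (P) and $\Delta_N>a\lambda$. Then $(\widehat\beta_{\rm OR},\widehat\Theta_{\rm OR})$ is a strict local minimizer of $Q_N^{\rm CD}$ outside an event of probability at most*
$$P\big(\sqrt{2T}\ge\Delta_N-a\lambda\big)+\frac{2\psi_N^2}{\sigma_u^4\lambda^2}\ \le\ \frac{2\psi_N^2}{(\Delta_N-a\lambda)^2}+\frac{2\psi_N^2}{\sigma_u^4\lambda^2}.\tag{1}$$

*Proof.* Let $\widehat e=Y-X\widehat\beta_{\rm OR}-Z\widehat\Theta_{\rm OR}$, with unit blocks $\widehat e_i$, and put
$$r_i=z_i^\top W_i\widehat e_i,\qquad R=\sum_{s=1}^S\frac1{M_s^2}\sum_{i\in G_s}\|r_i\|^2.$$

*Step 1: an exact expansion.* We show that the oracle estimator is a strict local minimizer whenever
$$\sqrt{2T}<\Delta_N-a\lambda\qquad\text{and}\qquad\sqrt{2R}<\lambda.\tag{2}$$

The oracle normal equations $F^\top W\widehat e=0$ say that $X^\top W\widehat e=0$ and that $\sum_{i\in G_s}r_i=0$ for each $s$. The latter gives, for any $h_1,\dots,h_M\in\mathbb R^q$,
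$$\sum_{i\in G_s}r_i^\top h_i=\frac1{M_s}\sum_{i<j\text{ in }G_s}(r_i-r_j)^\top(h_i-h_j).$$
For $s\ne t$ we have $\|\widehat\alpha_{{\rm OR},s}-\widehat\alpha_{{\rm OR},t}\|\ge\Delta_N-\sqrt{2T}>a\lambda$, so the penalty terms between subgroups are constant near the oracle estimator. Expanding the square, we therefore obtain for all sufficiently small $(b,h)$
$$\begin{aligned}
&Q_N(\widehat\beta_{\rm OR}+b,\widehat\Theta_{\rm OR}+h)-Q_N(\widehat\beta_{\rm OR},\widehat\Theta_{\rm OR})\\
&\quad=\frac12\|Xb+Zh\|_W^2+\sum_s\sum_{i<j\text{ in }G_s}\left[p_\gamma(\|h_i-h_j\|)-\frac{(r_i-r_j)^\top(h_i-h_j)}{M_s}\right].
\end{aligned}\tag{3}$$

In each bracket, $\|r_i-r_j\|/M_s\le\sqrt{2R}<\lambda$. Since $p_\gamma(t)/t\to\lambda$, for small $h$ the bracket is positive unless $h_i=h_j$, in which case it is zero. If all brackets are zero, then $h=Av$ for some $v$. As $F$ has full column rank, the first term is then positive unless $(b,h)=0$. This proves the claim.

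*Step 2: a comparison of variances.* Put $\kappa=\sigma_u^{-2}$. If $c$ is a column of $z_i$, then $W_i^{-1}\succeq\sigma_u^2cc^\top$. Evaluating both quadratic forms at $W_ic$ gives $c^\top W_ic\ge\sigma_u^2(c^\top W_ic)^2$, so $c^\top W_ic\le\kappa$. The diagonal block of $H$ belonging to $\alpha_s$ is $H_s=\sum_{i\in G_s}z_i^\top W_iz_i$. Hence
$$\text{every diagonal entry of }H_s\text{ is at most }\kappa M_s.\tag{4}$$

We use (4) twice. First, $W\widehat e$ has mean zero and covariance $W-WFH^{-1}F^\top W\preceq W$. Thus $\mathsf E\|r_i\|^2\le\operatorname{tr}(z_i^\top W_iz_i)$, and
$$\mathsf E R\le\sum_s\frac{\operatorname{tr}H_s}{M_s^2}\le\kappa q\sum_s\frac1{M_s}.$$
Second, $(H^{-1})_{kk}\ge1/H_{kk}$ by the Cauchy–Schwarz inequality. Summing over the coordinates of $\alpha$ gives
$$\psi_N^2\ge\frac q\kappa\sum_s\frac1{M_s}.\tag{5}$$
Therefore $\mathsf E R\le\kappa^2\psi_N^2$. By Markov's inequality, the probability that (2) fails is bounded as in (1). ∎

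The asymptotic statement of [CC] is phrased through a bound $\phi_N$ on the oracle error. Let the design, $M,S,p,q$, the true parameters and $\lambda$ depend on $N$, with $a,\sigma_u,\sigma_\epsilon$ fixed. Let $\phi_N>0$ be deterministic and satisfy **either** of the following, where $c,C,K$ are positive constants.

- **(R1)** *The explicit rate.* The smallest eigenvalue of $H$ is at least $c\,g_{\min}$, and $\phi_N=Cg_{\min}^{-1}\sqrt{(p+Sq)N\log N}$.
- **(R2)** *Any valid rate.* We have $P(\|\widehat\alpha_{\rm OR}-\alpha_0\|\le\phi_N)\to1$, and $\mathsf E(v^\top e)^4\le K\{\mathsf E(v^\top e)^2\}^2$ for all $v\in\mathbb R^N$.

**Theorem 2.2 (Oracle property; Theorem 2.3 of [CC], with the upper bound on $\lambda$ supplied).** *In the model of Section 1, assume (P) and one of (R1), (R2). If $\lambda\gg\phi_N$ and $\Delta_N\ge a\lambda+2\phi_N$, then*
$$P\Big(Q_N^{\rm CD}\text{ has a strict local minimizer equal to }(\widehat\beta_{\rm OR},\widehat\Theta_{\rm OR})\Big)\to1.$$

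*Proof.* By the left side of (1), it suffices to show that $P(T>\phi_N^2)\to0$ and $\psi_N=O(\phi_N)$.

Under (R1), since $g_{\min}\le N$,
$$\psi_N^2\le\frac{Sq}{c\,g_{\min}}\le\frac{\phi_N^2}{cC^2\log N}.$$
Together with Markov's inequality, this gives both claims.

Under (R2), the first claim is assumed. For the second we use the Paley–Zygmund argument. The coordinates of $\widehat\alpha_{\rm OR}-\alpha_0$ are linear in $e$, so Minkowski's inequality gives $(\mathsf E T^2)^{1/2}\le\sqrt K\,\psi_N^2$. Hence
$$\psi_N^2\le\phi_N^2+\mathsf E\big[T\,1\{T>\phi_N^2\}\big]\le\phi_N^2+\sqrt K\,\psi_N^2\,P(T>\phi_N^2)^{1/2}=\phi_N^2+o(\psi_N^2).\qquad∎$$

**Remarks on Theorems 2.1 and 2.2:**

- Condition (R1) is the GLS form of Ma and Huang's eigenvalue condition, with the rate displayed in [CC]. Under it the proof uses no tail condition, no covariate bound and no further restriction on $p+Sq$.
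- Condition (R2) makes the result independent of which design conditions are used to bound the oracle error.
  - Since $\|\widehat\alpha_{\rm OR}-\alpha_0\|\le\|\widehat\Theta_{\rm OR}-\Theta_0\|$, any $\phi_N$ that satisfies the inequality in (16) of [CC] with probability tending to one qualifies.
  - The moment condition holds if $U$ and $\mathcal E$ are sub-Gaussian vectors with fixed constants. In that case $\{\mathsf E(v^\top e)^4\}^{1/4}\lesssim\|Z^\top v\|+\|v\|$, while $\mathsf E(v^\top e)^2=\sigma_u^2\|Z^\top v\|^2+\sigma_\epsilon^2\|v\|^2$.
  - A random $\phi_N$, with the hypotheses read in probability, is also covered. Replace it by $\min\{\delta_N\lambda,(\Delta_N-a\lambda)/2\}$, where $\delta_N\to0$ slowly enough.
- On the event (2), the local minimizer has exactly the true subgroups. Under Theorem 2.2 it therefore inherits every limit law of the oracle estimator, which is what Corollary 2.1 of [CC] needs.
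- Neither $T$ nor $R$ depends on $\lambda$. Step 1 thus applies simultaneously to all $\lambda$ with $\sqrt{2R}<\lambda<(\Delta_N-\sqrt{2T})/a$.

### The Range of the Tuning Parameter

The proof of the oracle property is complete. We now show that the upper bound on $\lambda$ cannot be omitted.

**Proposition 2.3 (Failure for large $\lambda$).** *In the model of Section 1, let the penalty be MCP or SCAD, with $a=\gamma$. If $P(T\le\phi_N^2)\to1$ and $0<2\phi_N\le\Delta_N\le a\lambda-2\phi_N$, then the probability that the oracle estimator is a local minimizer of $Q_N^{\rm CD}$ tends to zero.*

*Proof.* Put $d_{st}=\|\widehat\alpha_{{\rm OR},s}-\widehat\alpha_{{\rm OR},t}\|$. By the oracle normal equations, only the penalty contributes to the derivative
$$\frac{d}{d\tau}Q_N(\widehat\beta_{\rm OR},\tau\widehat\Theta_{\rm OR})\Big|_{\tau=1}=\sum_{s<t:\ d_{st}>0}M_sM_t\,d_{st}\,p_\gamma'(d_{st}).$$
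For these penalties $p_\gamma'\ge0$ on $(0,\infty)$, and $p_\gamma'>0$ on $(0,a\lambda)$. So the oracle estimator is not a local minimizer if some $d_{st}$ lies in $(0,a\lambda)$. When $T\le\phi_N^2$, a pair attaining $\Delta_N$ has $|d_{st}-\Delta_N|\le\sqrt2\,\phi_N$, which puts $d_{st}$ in that interval. ∎

**Example 2.** Take two subgroups of $m$ units each, with $x_i=(1,-1)^\top$, $z_i=(1,1)^\top$, and independent standard normal random effects and errors. Then $H=\operatorname{diag}(4m,2m/3,2m/3)$, so (R1) holds with $\phi_N\to0$. The oracle gap $d_{12}$ is distributed as $|\mathcal N(\Delta_N,3/m)|$. Use MCP with $\gamma=3$ and $\lambda=1$.

- If $\Delta_N=1$, the printed hypotheses $\Delta_N\gg a\phi_N$ and $\lambda\gg\phi_N$ hold, but the conclusion fails with probability tending to one.
- If $\Delta_N=3+1/m$, then $\Delta_N>a\lambda$, but $P(0<d_{12}<a\lambda)\to1/2$. So some margin above $a\lambda$ is needed as well.

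The customary hypothesis $\Delta_N>a'\lambda\gg\phi_N$, for any fixed $a'>a$, implies the margin in Theorem 2.2 for large $N$.

## 3 Discussion

- **Scope.** As in [CC], the oracle property concerns a local minimizer. We make no claim about the global minimizer or the output of an algorithm, and we do not treat estimated variance components. The separate rates and central limit theorem that [CC] states for the oracle estimator are neither used nor reproved.
- **Large units.** Inequality (5) reads $\psi_N^2\ge q\sigma_u^2\sum_sM_s^{-1}$, so the oracle's accuracy is limited by the number of units, however large each unit is. A rate expressed through $g_{\min}$, as in (R1), may then be unavailable. Theorem 2.1 applies regardless, and (R2) allows the correct rate.
- **Models without random effects.** The proof of Theorem 2.1 uses $\sigma_u>0$ only to obtain (4). In the models of Ma and Huang (2017) and Ma *et al.* (2016), with uncorrelated errors of unit variance, their normalization gives (4) with $\kappa=1$. Bound (1) then holds for their criteria with $\sigma_u^4$ replaced by $1$.
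- **Random designs.** Theorem 2.1 applies conditionally on a random design, provided that the assumptions of Section 1 hold conditionally.

## Selected References

Cheng, C.-W. (2016) Two-layer heterogeneity model for massive data. Slides, BaT Group Meeting, August 9; joint work with G. Cheng.

Cheng, C.-W., Qiao, X. and Cheng, G. (2020) Mutual transfer learning for massive data. *Proceedings of Machine Learning Research*, **119**, 1800–1809.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96**, 1348–1360.

Fan, J., Xue, L. and Zou, H. (2014) Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, **42**, 819–849.

Ke, Z. T., Fan, J. and Wu, Y. (2015) Homogeneity pursuit. *Journal of the American Statistical Association*, **110**, 175–194.

Kim, Y., Choi, H. and Oh, H.-S. (2008) Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association*, **103**, 1665–1673.

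Liu, D., Liu, R. Y. and Xie, M. (2015) Multivariate meta-analysis of heterogeneous studies using only summary statistics: Efficiency and robustness. *Journal of the American Statistical Association*, **110**, 326–340.

Ma, S. and Huang, J. (2017) A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, **112**, 410–423. arXiv:1508.07045.

Ma, S., Huang, J. and Zhang, Z. (2016) Exploration of heterogeneous treatment effects via concave fusion. arXiv:1607.03717.

Panahi, A., Dubhashi, D., Johansson, F. D. and Bhattacharyya, C. (2017) Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. *Proceedings of Machine Learning Research*, **70**.

Shin, W. and Park, S. (2026) Sparse regression distilled from a single robust fit. arXiv:2609.23937.

Sun, D., Toh, K.-C. and Yuan, Y. (2021) Convex clustering: Model, theoretical guarantee and efficient algorithm. *Journal of Machine Learning Research*, **22**. arXiv:1810.02677.

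Yoshida, T., Momoki, K. and Kawano, S. (2026) Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

Zhang, C.-H. (2010) Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, **38**, 894–942.
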